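\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{\bf How many alternatives does a single-crossing tree need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Clearwater, Puppe and Slinko showed that every tree with $n$ vertices carries a single-crossing profile of distinct linear orders on $n$ alternatives, and that a star needs that many. We determine the least number of alternatives for every individual tree, up to an absolute constant factor. It is of order $\sqrt n+\rho(T)$, where $\rho(T)$ is an explicit quantity computed from the heights of the edges. In particular, complete binary trees and almost all labelled trees need $\Theta(n/\log n)$ alternatives, and linearly many are needed only when some vertex has linear degree. We also show that a profile whose number of alternatives is within a constant factor of the minimum can be found in expected polynomial time.
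\end{abstract}

\section{Introduction}

Majority voting can cycle, and a standard remedy is to restrict the preferences that voters may hold. The single-crossing condition places the voters on a line and lets each pair of alternatives change its order at most once along it. With an odd number of voters, the majority relation is then the preference of the median voter \citep{Roth,GS}. The line may be replaced by a tree without losing the transitivity of the strict majority relation \citep{Demange,CPS,Kung}; see \citet{ELP} for a survey.

Any tree can occur in this way. \citet{CPS} proved that on every tree with $n$ vertices there is a single-crossing profile of $n$ distinct orders over $n$ alternatives, and that for the star no smaller number will do. \citet{PS} extended the existence result to median graphs. In an application, however, the alternatives are given, and one would like to know which societies they can support. Let $m(T)$ be the least number of alternatives that suffices for the tree $T$. Different edges must reverse different pairs, so $\binom{m(T)}2\ge n-1$ (see \citealp{Dey}), and this is the only constraint for a line. The star shows that $m(T)$ exceeds the maximum degree. As far as we know, nothing more has been published for general trees. For the complete binary tree these bounds leave the whole range from $\sqrt n$ to $n$.

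In this paper we find the order of magnitude of $m(T)$ for every tree (Theorem~\ref{main}). The answer is simplest when the maximum degree is at most $n^{1/3}$. Root the tree anywhere, and let $\hgt(e)$ be the length of a longest descending path that begins with the edge $e$. Then
\[
m(T)=\Theta\Big(\sqrt n+\frac1{\log n}\sum_{e}\frac1{\hgt(e)}\Big).
\]
For arbitrary trees there is a constraint of this kind at every vertex and at every scale. We prove that these constraints are necessary and that, together with the count of pairs, they are sufficient up to a constant factor. The proof of sufficiency is constructive, and its algorithmic consequences are given in the last part of the paper.

Our question is related to two others in extremal combinatorics. Along a line of voters the alternatives can be drawn as curves, and a leaf attached to the line corresponds to two curves that touch without crossing. The largest number of tangencies among $m$ bi-infinite $x$-monotone curves, any two meeting at most once, is $\Theta(m\log m)$ \citep{AK}; see also \citet{PaS}. This bounds the number of leaves of a caterpillar, and the product construction that we use descends from the doubling construction for tangencies. General trees lead instead to a problem of \citet{Loh} and \citet{GL} on sequences of triples. Our lower bound needs a geometric form of the inequality conjectured there, and we prove it in full (Lemma~\ref{boxes}).

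\section{Preliminaries}

Let $T=(V,E)$ be a tree with $n\ge2$ vertices, called voters, and maximum degree $\Delta$. Let $A$ be a set of $m$ alternatives. A profile assigns a linear order $P_v$ on $A$ to each voter $v$. Logarithms are to base 2, and all implied constants are absolute. The harmonic numbers $H(x)=1+\frac12+\dots+\frac1x$ satisfy
\begin{equation}\label{harm}
\tfrac12\big(1+\lceil\log x\rceil\big)\le H(x)\le\log 2x .
\end{equation}

\begin{definition}
A profile is {\em single-crossing} on $T$ if for each pair of alternatives there is at most one edge whose ends disagree on that pair. Such an edge is the {\em cut} of the pair. A profile is {\em reduced} if its orders are distinct. We write $m(T)$ for the least number of alternatives in a reduced profile that is single-crossing on $T$.
\end{definition}

A single-crossing profile is reduced exactly when every edge is a cut, that is, when $T$ is minimal in the sense of \citet{CPS}. Deleting alternatives preserves the single-crossing property. So does {\em concatenating} two profiles on disjoint sets of alternatives, with every voter ranking the first set above the second. An edge that is a cut in either profile is a cut in the concatenation.

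We regard a set of pairs of alternatives as a graph on $A$. Let $I(R,R')$ be the set of pairs on which the orders $R$ and $R'$ disagree. For fixed $R$, the sets of this form are the {\em inversion sets} for $R$. We write a pair as $(a,b)$, with $a$ above $b$ in $R$, so that it makes sense to call a set of pairs transitive. The following facts are classical \citep{GR}.

\begin{lemma}\label{inv}
A set of pairs is an inversion set for $R$ if and only if it and its complement are both transitive. The transitive closure of a union of inversion sets for $R$ is an inversion set for $R$.
\end{lemma}

\begin{proof}
The first condition says that reversing the given pairs creates no 3-cycle. For the second statement, let $(a,c)$ be in the closure and let $b$ lie between $a$ and $c$. A chain from $a$ to $c$ in the union either passes through $b$ or has a step $(x,y)$ jumping over $b$. In the latter case $(x,b)$ or $(b,y)$ is in the union. In both cases $(a,b)$ or $(b,c)$ is in the closure, so its complement is transitive.
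\end{proof}

A {\em branch at $v$} consists of an edge at $v$ and everything beyond that edge. When $T$ is rooted at $v$, the {\em height} $\hgt(e)$ is the number of edges in a longest descending path beginning with $e$. Let $\ell_t(B)$ be the number of edges of height $t$ in the branch $B$.

Continue every edge of height $t>1$ by one edge of height $t-1$ directly below it. This partitions the edges into descending paths, which we call {\em strands}. A strand of length $\lambda$ ends at a leaf and has one edge of each height $1,\dots,\lambda$. Thus $\ell_t(B)$ is the number of strands of $B$ of length at least $t$.

\section{The number of alternatives needed by a tree}

\subsection{The density of a tree}

\begin{definition}
For a branch $B$, a vertex $v$ and a positive integer $K$ put
\[
w_K(B)=\sum_{t=1}^K\frac{\min\{\ell_t(B),K\}}t,\qquad
\rho(v,K)=\frac1{\log 2K}\sum_{B\text{ at }v}w_K(B).
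\]
The {\em density} of $T$ is $\rho(T)=\max_{v,K}\rho(v,K)$.
\end{definition}

If the strands of $B$ have lengths $\lambda_1\ge\lambda_2\ge\cdots$, then
\begin{equation}\label{strands}
w_K(B)=\sum_{i\le K}H(\min\{\lambda_i,K\}).
\end{equation}
Let $W(v)=\sum_e1/\hgt(e)$, with $T$ rooted at $v$. Then
\begin{equation}\label{basic}
\rho(v,1)=\deg v,\quad \rho(v,n)=\frac{W(v)}{\log 2n},\quad
\rho(v,K)\le\min\Big\{\Delta K,\frac{W(v)}{\log 2K}\Big\}.
\end{equation}
In particular, only $K\le n$ needs to be considered.

\begin{example}
By (\ref{harm}) and (\ref{strands}), the density is at most the number of leaves. Hence $\rho(T)=\Delta$ for every subdivision of a star with at least two edges.
\end{example}

The intermediate values of $K$ cannot be left out of the definition.

\begin{example}\label{two}
Let the root have $d$ children, each with $r=\lceil\log d\rceil$ children that are leaves. Every branch at the root has $\min\{r,K\}\le w_K(B)\le\min\{r,K\}+\frac12$, so the largest ratio at the root is $\Theta(dr/\log r)$. At any other vertex all branches but one are single edges and all heights are at most 4, which gives $O(r+n/\log n)$. Thus $\rho(T)=\Theta(n/\log\log n)$, whereas $K=1$ and $K=n$ give only $O(n/\log n)$.
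\end{example}

We can now state the main result.

\begin{theorem}\label{main}
There are absolute constants $c,C>0$ such that every tree $T$ with $n\ge2$ vertices satisfies
\[
c\big(\sqrt n+\rho(T)\big)\le m(T)\le C\big(\sqrt n+\rho(T)\big).
\]
\end{theorem}

Its two halves are Theorems~\ref{lower} and~\ref{upper} below. We first record some consequences.

\begin{corollary}
\begin{itemize}
\item[(a)] Every tree has $m(T)=\Omega(\Delta)$ and $m(T)=O(n/\log(2n/\Delta))$. Hence a family of trees needs $\Omega(n)$ alternatives if and only if $\Delta=\Omega(n)$.
\item[(b)] If $\Delta\le n^{1/3}$, then $m(T)=\Theta(\sqrt n+W(v)/\log n)$ for any vertex $v$.
\item[(c)] Complete binary trees, and a proportion $1-o(1)$ of the labelled trees on $n$ vertices, have $m(T)=\Theta(n/\log n)$.
\end{itemize}
\end{corollary}

\begin{proof}
The lower bounds in (a) and (b) come from $K=1$ and $K=n$. For the upper bound in (a), use the first term of the minimum in (\ref{basic}) when $K\le\sqrt{n/\Delta}$. Otherwise use the second term and $W(v)\le n$. For (b), do the same with the threshold $n^{1/6}$. The choice of $v$ is immaterial: moving the root changes heights only on the path between the two roots, where they are distinct, so $W$ changes by at most $H(n)$. Finally, for large $n$, complete binary trees and almost all labelled trees have at least $n/3$ leaves and $\Delta\le n^{1/3}$ \citep{Moon}. So (c) follows from (b).
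\end{proof}

\subsection{An entropy inequality for inversion sets}

We measure the disagreement within a branch by the graph entropy of \citet{Korner}, in the form given by \citet{CKLMS}. Its use as a potential for partial orders goes back to \citet{KK}.

\begin{definition}
For a graph $G$ let
\[
\Phi(G)=\min\sum_a\log\frac1{\Pr[a\in S]},
\]
where the sum is over the vertices and the minimum is over all random independent sets $S$ of $G$. Let $\nu(G)$ be the number of non-isolated vertices. If $G$ has an edge, put $\Psi(G)=\Phi(G)-\log\nu(G)$.
\end{definition}

Isolated vertices can always be put into $S$, so they do not affect $\Phi$. Parts (a) and (b) of the next lemma are standard.

\begin{lemma}\label{ent}
\begin{itemize}
\item[(a)] $\Phi$ is monotone under inclusion, and $\Phi(G\cup G')\le\Phi(G)+\Phi(G')$.
\item[(b)] The complete graph on $m$ vertices has $\Phi=m\log m$. A star on at most $N$ vertices has $\Phi\le\log(\mathrm eN)$.
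\item[(c)] If $G\subseteq G'$ and $G$ has an edge, then $\Psi(G')\ge\Psi(G)\ge1$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Monotonicity is clear. For the union, intersect two optimal random sets chosen independently.

(b) In a complete graph the probabilities sum to at most 1, and the optimum is to make them equal. In a star, take the centre with probability $1/N$ and all the other vertices otherwise.

(c) A single edge has $\Psi=1$, so it is enough to show that adding an edge $xz$ does not decrease $\Psi$. This is clear if $\nu$ does not change. If both ends were isolated, then $\Phi$ grows by at least 2 and $\log\nu$ by at most 1.

Suppose that only $x$ was isolated. Discard the isolated vertices of the new graph $G'$, let $k=\nu(G')$, and let $y_a=\Pr[a\in S]$ for an optimal $S$. Replace $S$ by $\{z\}$ with probability $\varepsilon$. The derivative of the objective at $\varepsilon=0$ is $(k-1/y_z)\log\mathrm e$, so optimality gives $y_z\ge1/k$. Hence $y_x\le1-1/k$. Dropping $x$ now shows that $\Phi(G)\le\Phi(G')-\log\frac k{k-1}$, as required.
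\end{proof}

The next lemma is the core of the lower bound. For two complementary inversion sets it amounts to the existence of floorplans with prescribed areas \citep{WKC}. The device of tuning one parameter per point until all the products are equal is borrowed from the work of \citet{YZ} on joints.

\begin{lemma}\label{boxes}
Let $I_1,\dots,I_d$ be pairwise disjoint inversion sets for the order $1,2,\dots,m$. There are boxes $Q_a=\prod_{i=1}^d[p_a^i,q_a^i]\subseteq[0,1]^d$, for $a=1,\dots,m$, each of volume at least $1/m$, such that
\begin{equation}\label{sep}
(a,b)\in I_i\ \Longrightarrow\ q_a^i\le p_b^i .
\end{equation}
\end{lemma}

\begin{proof}
We start with $Q_m=[0,1]^d$ and insert $Q_{m-1},\dots,Q_1$ in turn, allowing degenerate boxes. The insertion of $Q_a$ depends on a parameter $s_a\in[0,1]$.

Suppose that $Q_{a+1},\dots,Q_m$ satisfy (\ref{sep}). For $g=a,\dots,m$ define a point $\beta_g$ by
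\[
\beta_g^i=\min\big(\{1\}\cup\{p_c^i: c>g,\ (a,c)\in I_i\}\big).
\]
The polygonal path $0,\beta_a,\beta_{a+1},\dots,\beta_m$ is nondecreasing in every coordinate and ends at $(1,\dots,1)$. Parametrize it by $[0,1]$, giving equal time to each segment, and let $z$ be its point at time $s_a$. Put $Q_a=\prod_i[0,z^i]$. Whenever $(a,b)\in I_j$, {\em trim} $Q_b$ by replacing $p_b^j$ and $q_b^j$ with $\max\{p_b^j,z^j\}$ and $\max\{q_b^j,z^j\}$.

Condition (\ref{sep}) now holds for the pairs $(a,b)$. It also survives for $(b,c)\in I_i$ with $b>a$. Indeed, $p_c^i$ has not decreased. If $q_b^i$ has changed, then $(a,b)\in I_i$, so $(a,c)\in I_i$ by transitivity, and $p_c^i$ is now at least $z^i=q_b^i$.

We claim that whatever is trimmed from $Q_b$ lies in $Q_a$. In this paragraph the endpoints are those before trimming. Let $(a,b)\in I_j$ and $z^j>p_b^j$. Since $\beta_{b-1}^j\le p_b^j$, the point $z$ comes after $\beta_{b-1}$ on the path. Fix $i\ne j$, and let $c\ge b$ satisfy $(a,c)\in I_i$. By disjointness $(a,b)\notin I_i$, so $c>b$. The complement of $I_i$ is transitive, so $(b,c)\in I_i$, and therefore $q_b^i\le p_c^i$. It follows that $q_b^i\le\beta_{b-1}^i\le z^i$ for all $i\neq j$, which proves the claim.

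The final boxes depend continuously on $s=(s_1,\dots,s_{m-1})$. By the claim they cover the cube. For the same reason, if $s_a=1$, then $Q_1,\dots,Q_a$ already cover it. If $s_a=0$, then $\vol Q_a=0$, because trimming never lengthens a side.

By Brouwer's theorem, the map of $[0,1]^{m-1}$ that replaces each $s_a$ by the point of $[0,1]$ nearest to $s_a+1/m-\vol Q_a$ has a fixed point. Consider the boxes at this point, and let $a<m$. If $\vol Q_a>1/m$, then $s_a=0$, which is impossible. So the first $m-1$ volumes are all at most $1/m$. If $\vol Q_a<1/m$, then $s_a=1$, and the cube is covered by boxes of total volume less than 1, which is also impossible. Thus the first $m-1$ volumes equal $1/m$. Since all $m$ boxes cover the cube, $\vol Q_m\ge1/m$.
\end{proof}

Let us explain the link with \citet{GL}. Suppose that $x_1,\dots,x_m\in\{1,\dots,N\}^3$ and that each term exceeds every earlier term in at least two coordinates. The sets $I_i=\{(a,b):a<b,\ x_a^i\ge x_b^i\}$ are disjoint inversion sets. Terms with the same $i$th coordinate receive boxes whose $i$th sides do not overlap, so all the sides together have length at most $3N$. The three sides of each box sum to at least $3m^{-1/3}$. Hence $m\le N^{3/2}$, which is the inequality of their Conjecture~1.8.

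What we need is the following consequence. For partitions of the complete graph into perfect graphs without three-coloured triangles, the corresponding identity is due to \citet{KST}; see also \citet{Wagner}. Our inversion sets need not extend to such a partition.

\begin{proposition}\label{super}
Let $I_1,\dots,I_d$ and $J$ be inversion sets for the same order. If the $I_i$ are pairwise disjoint and contained in $J$, then $\sum_i\Phi(I_i)\le\Phi(J)$.
\end{proposition}

\begin{proof}
Let $I_0$ be the complement of $J$, and apply Lemma~\ref{boxes} to $I_0,\dots,I_d$. For $\xi$ uniform in $[0,1]$, the set $\{a:p_a^i<\xi<q_a^i\}$ is independent in $I_i$. Therefore
\[
\sum_{i=0}^d\Phi(I_i)\le\sum_a\log\frac1{\vol Q_a}\le m\log m\le\Phi(I_0)+\Phi(J),
\]
where the last step uses Lemma~\ref{ent}(a,b).
\end{proof}

\subsection{Dense trees need many alternatives}

Fix a profile that is single-crossing on $T$, not necessarily reduced. If $B$ is a branch at $v$, the pairs cut in $B$ form the union of the sets $I(P_v,P_x)$ over the vertices $x$ of $B$. Let $J(B)$ be the transitive closure of this union. By Lemma~\ref{inv} it is an inversion set for $P_v$.

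\begin{lemma}\label{joins}
\begin{itemize}
\item[(a)] If $B$ and $B'$ are distinct branches at $v$, then $J(B)\cap J(B')=\emptyset$.
\item[(b)] Let $B$ begin with the edge $vu$, and let $B_1,\dots,B_d$ be branches at $u$ not containing $v$. Then $J(B)$ contains, as a graph, the transitive closure $J^*$ of $\bigcup_jJ(B_j)$ taken with respect to $P_u$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For $x$ in $B'$, the complement of $I(P_v,P_x)$ is transitive and contains all pairs cut in $B$, so it contains $J(B)$. Thus the complement of $J(B)$ contains all pairs cut in $B'$. Being transitive, it contains $J(B')$.

(b) Write $J(B)=I(P_v,R)$. Since this set contains $I(P_v,P_u)$, we have $I(P_u,R)=J(B)\setminus I(P_v,P_u)$. The set $I(P_u,R)$ is transitive with respect to $P_u$ and contains all pairs cut in the $B_j$. Hence it contains $J^*$.
\end{proof}

Call a set $F$ of edges {\em closed} if each of its edges of height $t>1$ has an edge of $F$ of height $t-1$ directly below it.

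\begin{lemma}\label{branch}
Let $B$ be a branch at $v$, with $T$ rooted at $v$. If $F$ is a closed set of edges of $B$, all of which are cuts, then
\[
\Phi(J(B))\ge\frac12\sum_{e\in F}\frac1{\hgt(e)} .
\]
\end{lemma}

\begin{proof}
We may assume $F\neq\emptyset$. Let $D$ consist of an edge of $B$ and everything below it, and suppose that $D$ meets $F$. Put
\[
f(D)=\sum_{e\in F\cap D}\log\Big(1+\frac1{\hgt(e)}\Big),\qquad
g(D)=\log(1+t),
\]
where $t$ is the greatest height of an edge in $F\cap D$. Since $F$ is closed, at least $t$ pairs are cut in $D$. Hence
\begin{equation}\label{nu}
\log\nu(J(D))\ge\tfrac12g(D).
\end{equation}
We prove by induction on the size of $D$ that
\begin{equation}\label{ind}
\Psi(J(D))\ge1+\tfrac12\big(f(D)-g(D)\big).
\end{equation}

Let $e$ be the top edge of $D$, and let $D_1,\dots,D_d$ be those branches directly below $e$ that meet $F$. If $d=0$, then $F\cap D=\{e\}$ and $\hgt(e)=1$. So $f(D)=g(D)$, and Lemma~\ref{ent}(c) applies.

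Let $d\ge1$. Then
\begin{equation}\label{tel}
f(D)-g(D)=\sum_jf(D_j)-\max_jg(D_j).
\end{equation}
This is clear if $e\notin F$. If $e\in F$, it holds because the greatest height of an edge of $F$ below $e$ is $\hgt(e)-1$.

Put $\nu_j=\nu(J(D_j))$, and let $J^*$ be the transitive closure of $\bigcup_jJ(D_j)$. We have $\nu(J^*)\le d\max_j\nu_j$. By Lemma~\ref{joins}, Lemma~\ref{ent}(c) and Proposition~\ref{super},
\[
\Psi(J(D))\ge\Psi(J^*)\ge\sum_j\Psi(J(D_j))-\log d+\Big(\sum_j\log\nu_j-\max_j\log\nu_j\Big).
\]
The sum of all but the largest of $d$ numbers is monotone in each of them. So by (\ref{nu}) the bracket is at least $\frac12(\sum_jg(D_j)-\max_jg(D_j))$. The induction hypothesis, the inequality $d-\log d\ge1$ and (\ref{tel}) now give (\ref{ind}).

Adding (\ref{nu}) and (\ref{ind}) for $D=B$ yields $\Phi(J(B))\ge f(B)/2$. It remains to note that $\log(1+x)\ge x$ on $[0,1]$.
\end{proof}

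These results already give $W(v)\le2m\log m$ for a reduced profile. To treat the scale $K$ we must replace $\log m$ by $O(\log 2K)$. We do this by showing that few alternatives account for all the relevant pairs that are far apart in $P_v$.

\begin{theorem}\label{lower}
Every tree with $n\ge2$ vertices has $m(T)\ge\sqrt n$ and $m(T)\ge\rho(T)/67$.
\end{theorem}

\begin{proof}
Take a reduced single-crossing profile with $m$ alternatives. The first bound follows from $n-1\le\binom m2$. For the second, fix $v$ and $K$, put $L=K^2$, and name the alternatives $1,\dots,m$ in the order $P_v$.

For a branch $B$ at $v$, take its $K$ longest strands, or all of them if there are fewer, and let $F$ consist of their edges of height at most $K$. This set is closed and has at most $L$ edges. Choose a pair cut by each of them, and let $A_B$ be the set of the at most $2L$ alternatives involved. Let $G_B$ be the subgraph of $J(B)$ induced on $A_B$. It is transitive and contains all pairs of $A_B$ cut in $B$. Applying Lemma~\ref{branch} to the profile restricted to $A_B$, we obtain
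\begin{equation}\label{GB}
w_K(B)\le2\Phi(G_B).
\end{equation}

Call a pair $(a,b)$ {\em short} if $b-a\le2L$, and {\em long} otherwise. Choose a maximal matching $(a_1,b_1),\dots,(a_\tau,b_\tau)$ of long pairs in $G_B$, where $\tau=\tau_B\le L$. For $1\le j\le\tau$ and $1\le r\le L$ consider the sequence
\[
a_j,\quad a_j+r,\quad a_j+r+(L+j),\quad a_j+r+2(L+j),\quad\dots,\quad b_j,
\]
in which the progression continues as long as its terms are less than $b_j$. All steps of this sequence are short. At least one of them lies in $J(B)$, since $(a_j,b_j)\in J(B)$ and the complement of $J(B)$ is transitive.

A given pair is the first step of at most one of these sequences, an inner step of at most one, and the last step of at most one. Indeed, $j$ is determined by its first element, its length or its second element, respectively, and then $r$ is determined by a residue modulo $L+j$. Thus $J(B)$ contains at least $\tau_BL/3$ short pairs. There are at most $2Lm$ short pairs in all, and the sets $J(B)$ are disjoint. Therefore
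\[
\sum_B\tau_B\le6m .
\]

By maximality of the matching, the long pairs of $G_B$ are covered by $2\tau_B$ stars, each on at most $2L$ vertices. Every short pair lies in one of the windows $U_i=A\cap\{2Li+1,\dots,2Li+4L\}$, where $i\ge0$. By Lemma~\ref{ent},
\[
\Phi(G_B)\le2\tau_B\log(2\mathrm eL)+\sum_i\Phi\big(J(B)[U_i]\big).
\]
For fixed $i$, the induced graphs $J(B)[U_i]$ are disjoint inversion sets on $U_i$. By Proposition~\ref{super} their values of $\Phi$ sum to at most $|U_i|\log 4L$. Each alternative lies in at most two windows, so (\ref{GB}) gives
\[
\sum_Bw_K(B)\le24m\log(2\mathrm eK^2)+4m\log(4K^2)\le67m\log 2K. \qedhere
\]
\end{proof}

\subsection{A construction matching the lower bound}

Throughout this subsection $T$ is rooted. Since profiles can be concatenated, different edges may be made into cuts by different profiles. We use two kinds, of which the first is elementary.

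\begin{lemma}\label{ladder}
Suppose that at most $g$ edge-disjoint descending paths are given in a rooted tree, each with at most $t$ edges. There is a single-crossing profile on alternatives $c_1,\dots,c_t,y_1,\dots,y_g$ in which the root ranks them in this order, no pair $\{c_i,c_j\}$ is cut, and every edge of the given paths is a cut.
\end{lemma}

\begin{proof}
Number the paths by nondecreasing depth of their first edges, adding empty paths at the end if necessary. Let $z_i(u)$ be the number of edges of path $i$ between the root and $u$. Voter $u$ keeps $c_1,\dots,c_t$ in order and puts $y_i$ above exactly $z_i(u)$ of them. Ties among the $y_i$ are broken in favour of the smaller index.

The pair $\{c_{t+1-p},y_i\}$ is reversed exactly below the $p$th edge of path $i$, if that edge exists. For $i<j$, voter $u$ prefers $y_j$ to $y_i$ exactly when $z_j(u)>z_i(u)$. This can happen only below the first edge of path $j$. By the numbering, path $i$ has no edge there, so $z_i$ is constant there. The pair is therefore reversed either nowhere or exactly below one edge of path $j$.
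\end{proof}

This spends one alternative on each path. To save a logarithmic factor, we must let each alternative serve many paths. Fix an integer $k$ and a subtree $S$ containing the root. Suppose that the vertices of $S$ are partitioned into subtrees, called {\em sites}. A branch at a vertex of $S$ that has no edge in $S$ is a {\em limb} of the site containing that vertex.

\begin{definition}
A {\em type} is an interval $(s,s']$ with integers $0\le s<s'\le k$. Its {\em length} is $s'-s$.
\begin{itemize}
\item A {\em bundle} of this type is a set of at most $2^s$ descending paths in one limb, each with at most $2^{s'-s-1}$ edges. Its {\em width} is $2^s$.
\item A {\em batch} of this type is a collection of at most $2^{k-1-s}$ such bundles from the limbs of one site, with all their paths edge-disjoint.
\item A set of batches is {\em compatible} if the lengths of their types sum to at most $k$, and any two batches from the same site have disjoint types and no limb in common.
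\end{itemize}
\end{definition}

\begin{lemma}\label{cube}
For every compatible set of batches there is a profile on $2^k$ alternatives, single-crossing on $T$, in which all edges of their paths are cuts.
\end{lemma}

\begin{proof}
The alternatives are the words in $\{0,1\}^k$. Give each batch of type $(s,s']$ its own $s'-s$ coordinates. Let $D_\sigma$ be the set of coordinates given to the batches of the site $\sigma$. Fix an order of significance on $D_\sigma$ in which the coordinates of each batch are consecutive and higher types are more significant.

{\em The orders on $S$.} Contract each site to a point, and give the edges of the resulting tree distinct powers of 2 as lengths. The distances from any one site to the others are then distinct. All voters of $\sigma$ rank the words lexicographically. The unused coordinates are the most significant, in a fixed order. They are followed by the sets $D_{\sigma'}$ in order of decreasing distance from $\sigma$ to $\sigma'$. In particular $D_\sigma$ is least significant.

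Consider two words. If they differ in an unused coordinate, or only within one set $D_\sigma$, all sites rank them alike. Otherwise let $Z$ be the set of sites on whose coordinates they differ. Each site ranks them according to the member of $Z$ farthest from it. Let $\sigma_1,\sigma_2\in Z$ be at maximum distance $\delta$. Their midpoint lies inside an edge, and all of $Z$ is within $\delta/2$ of it. So the farthest member is $\sigma_2$ on the side of that edge containing $\sigma_1$, and is $\sigma_1$ on the other side. Thus the profile is single-crossing on $S$.

{\em The orders on the limbs.} Consider a batch of type $(s,s']$ at $\sigma$, and put $t=2^{s'-s-1}$. Let $s_0$ be the number of coordinates that are less significant at $\sigma$ than those of the batch. Since the types at $\sigma$ are disjoint, $s_0\le s$. Write a word as $(x,g,r)$. Here $x$ consists of the more significant coordinates, $0\le g<2t$ is read from the coordinates of the batch, and $0\le r<2^{s_0}$ is read from the less significant ones.

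The words with a given $x$ form a {\em cell}, which is an interval in the order of $\sigma$. The words with given $x$ and $g$, where $g\ge t$, form a {\em team}. There are $2^{k-1-s_0}$ teams, so we can give each bundle $2^{s-s_0}$ teams of its own. We then assign each path of the bundle to a different member of these teams.

A limb that occurs in no batch copies the order of its site. Any other limb $B$ occurs in exactly one batch. Starting from the order of its site, rearrange every cell of that batch as follows. Divide the first half of the cell, where $g<t$, into $2^{s_0}$ consecutive segments of $t$ words, numbered from 0. Take all members of the teams of $B$ in this cell that have last entry $r$, and move them directly below segment $r$, keeping their order. The segment and these words form a {\em block}, whose internal order has not changed.

Apply Lemma~\ref{ladder} to each block, with the tree $B$ and the paths assigned to the members of the block. The voters of $B$ outside $S$ use the rearranged order, with each block permuted as that lemma prescribes. Pairs reversed by the rearrangement are cut by the top edge of $B$, and pairs inside a block are cut as in Lemma~\ref{ladder}. So no pair is cut twice in $B$, and all the required edges of $B$ are cuts.

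{\em No pair is cut in two places.} A pair cut in $B$ consists of a member of a team of $B$ and a word of the same cell with smaller $g$. These two words differ only within $D_\sigma$. Hence the pair is cut neither in $S$ nor in a limb of another site. The most significant coordinate in which the words differ identifies the batch. The team of the later word then identifies $B$. So the pair is not cut in any other limb of $\sigma$.
\end{proof}

It remains to distribute the strands of $T$ among a small number of compatible sets. This is where the density is used.

\begin{theorem}\label{upper}
Every tree with $n\ge2$ vertices has $m(T)=O(\sqrt n+\rho(T))$.
\end{theorem}

\begin{proof}
Let $M$ be a power of 16 that is at least $\sqrt n$, at least $\rho(T)$, and at least a sufficiently large absolute constant. We construct a reduced profile with $O(M)$ alternatives. Put $k=\frac12\log M$, so that $2^k=\sqrt M$. By (\ref{basic}), the sum $W=\sum_e1/\hgt(e)$ satisfies
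\[
W\le M\log 2n\le5kM .
\]
In particular there are at most $5kM$ leaves, where a leaf now means a vertex without children.

{\em Step 1: the sites.} Going upwards, mark a vertex if it is the root, or if at least $M^{3/4}$ leaves can be reached from it by descending through unmarked vertices. The set $X$ of marked vertices has $|X|\le1+5kM^{1/4}$, and every component of $T-X$ has fewer than $M^{3/4}$ leaves of $T$. Let $S$ be the least subtree containing $X$. The sites are the individual marked vertices and the components of $S-X$. Each such component contains the parent of a marked vertex, so there are at most $2|X|$ sites. Every limb has fewer than $M^{3/4}$ leaves. At an unmarked site, all the limbs together have fewer than $M^{3/4}$ leaves.

The edges of $S$ form at most $|X|$ descending paths. The edges of height greater than $M^{1/4}$ form at most $20M$ descending paths, since each strand containing one contributes at least $k/4$ to $W$. Break the paths of either family into pieces of at most $M$ edges. This creates at most $n/M\le M$ additional pieces. Two applications of Lemma~\ref{ladder} make all these edges cuts, using $O(M)$ alternatives.

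{\em Step 2: the bundles.} Let $B$ be a limb with $\ell$ leaves. Keep only the edges of height at most $M^{1/4}$ in each of its strands. Let the resulting paths have lengths $\lambda_1\ge\dots\ge\lambda_\ell$, and put
\[
\eta_i=1+\lceil\log\lambda_i\rceil,\qquad \alpha=\lfloor\tfrac18\log\ell\rfloor .
\]
Choose $\pi$ uniformly at random from $\{\alpha,\dots,2\alpha\}$, independently for different limbs.

For each $j\ge0$ with $2^j\le\ell$, let $s=\min\{j,\pi\}$. Divide the paths with indices $2^j\le i<2^{j+1}$ into $2^{j-s}$ bundles, possibly empty, of type
\[
(s,\ \pi+\eta_{2^j}].
\]
This is a type because $\pi+\eta_{2^j}\le\frac38k+\frac12k+1\le k$. The paths are short enough for it, since $\lambda_i\le2^{\eta_{2^j}-1}$. These bundles have total width $2^j$. Note that every type used by $B$ contains $\pi+1$.

A nonincreasing nonnegative sequence satisfies $\sum_j2^jx_{2^j}\le2\sum_ix_i$. So the sum of width times length of type over the bundles of $B$ is
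\begin{equation}\label{area}
\sum_j2^j\eta_{2^j}+\sum_{j<\pi}2^j(\pi-j)\le2\sum_i\eta_i+2\ell\le6\sum_{e\in B}\frac1{\hgt(e)},
\end{equation}
where we used (\ref{harm}).

{\em Step 3: balancing the types.} For $h\in\{1,\dots,k\}$, the {\em load} of a limb or a site at $h$ is the total width of its bundles whose types contain $h$. Put $K=2^{8h}$. We claim that the expected load of $B$ at $h$ is at most $13w_K(B)/h$.

First consider the outcomes with $\pi\ge h$. Only the indices $j<h$ contribute, so the load is less than $2^h$. Such outcomes exist only if $2\alpha\ge h$. Then $\ell\ge2^{4h}$, and $w_K(B)\ge2^{4h}\ge h2^h$. These outcomes therefore contribute at most $w_K(B)/h$ to the expectation.

Outcomes with $\pi<h$ exist only if $\alpha<h$, and then $\ell<K$. The index $j$ contributes when $h-\eta\le\pi<h$, where $\eta=\eta_{2^j}$. This event has probability at most $3\min\{\eta,h\}/h$. The bound is trivial if $\eta\ge h/3$. If $\eta<h/3$, the event is possible only when $\alpha\ge h/3$, and its probability is at most $\eta/(\alpha+1)$. By (\ref{harm}) and (\ref{strands}), these outcomes contribute at most
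\[
\frac3h\sum_j2^j\min\{\eta_{2^j},h\}\le\frac6h\sum_i\min\{\eta_i,h\}\le\frac{12}h\,w_K(B).
\]
This proves the claim.

The limbs of a marked site are branches at one vertex. Hence the expected load of that site at $h$ is at most
\[
\frac{13}h\,\rho(T)\log 2K\le\frac{13(8h+1)}h\,M\le117M .
\]
Each limb contributes less than $2M^{3/4}$, so the variance is at most $234M^{7/4}$. By Chebyshev's inequality, the probability that the load of the site exceeds $118M$ at some $h$ is at most $234kM^{-1/4}\le\frac12$. An unmarked site always has load less than $2M^{3/4}$. The choices at different sites are separate, so we can fix them in such a way that all loads are at most $118M$.

{\em Step 4: packing.} At each site, group the bundles of each type into batches, all but at most one of which are full. A full batch has total width $2^{k-1}$, and there are at most $k^2$ types. Hence at each site any given $h$ lies in the types of at most $236\sqrt M+k^2$ batches. Greedy colouring of intervals divides the batches of the site into $O(\sqrt M)$ classes, within each of which the types are disjoint.

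Each class is compatible. Its total length is at most $k$, and two of its batches cannot share a limb, because all types used by one limb have a common point. By (\ref{area}), the total length of all the classes at all the sites is at most
\[
\frac{6W}{2^{k-1}}+2|X|k^3=O(k\sqrt M).
\]

Now merge the classes into compatible sets, taking them in order of decreasing length. Add a class to an existing set if that set has no class from the same site and the total length remains at most $k$. If there is no such set, start a new one. When a new set is started, every earlier set either has a class from the same site or has total length greater than $k/2$. There are $O(\sqrt M)$ sets of each kind, so we finish with $O(\sqrt M)$ compatible sets.

Lemma~\ref{cube} gives a profile on $\sqrt M$ alternatives for each of them. Concatenating these with the profiles of Step~1, we obtain a single-crossing profile on $O(M)$ alternatives in which every edge is a cut.
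\end{proof}

\section{Algorithmic aspects}

The fixed point argument is used only for the lower bound. The formula and the construction are both effective.

\begin{theorem}
For a tree $T$ with $n\ge2$ vertices, $m(T)$ can be approximated within an absolute constant factor in $O(n^2\log n)$ arithmetic operations. A reduced profile that is single-crossing on $T$ and has $O(m(T))$ alternatives can be constructed by a randomized algorithm in expected polynomial time.
\end{theorem}

\begin{proof}
Rounding $K$ up to a power of 2 does not decrease $w_K$ and at most doubles $\log 2K$. So $O(\log n)$ values of $K$ determine $\rho(T)$ within a factor of 2. For given $v$ and $K$, one traversal of the tree finds the heights, the numbers $\ell_t(B)$ and $\rho(v,K)$ in $O(n)$ operations. Theorem~\ref{main} now gives the first statement.

This estimate provides a value $M=O(m(T))=O(n)$ for the proof of Theorem~\ref{upper}. All steps of that proof take polynomial time. The random choices at a site succeed with probability at least $\frac12$, and success is checked by computing the loads. We repeat them at each site until they succeed.
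\end{proof}

\section{Conclusion}

We have determined, up to an absolute constant factor, how many alternatives are needed for a profile of distinct orders to be single-crossing on a given tree. There are two obstructions: the number of pairs of alternatives and the density of the tree. The line and the star are the extreme cases, while a typical labelled tree needs $\Theta(n/\log n)$ alternatives. We have not tried to optimize the constants. We leave open the complexity of computing $m(T)$ exactly, and the corresponding question for the median graphs of closed Condorcet domains.

\end{document}
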